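\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bY}{\mathbb{Y}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Ham}{Ham}

\title{An Exact, Architecture-Free Theory of\\ How Model Size Changes In-context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small language models largely ignore the labels in their prompt. Large ones follow those labels even when they are flipped, and they learn from semantically unrelated labels. Earlier theory explains part of this for shallow linear attention, with size measured by rank or by the number of heads. We measure size by the bits in the weights and allow any architecture. Each of $V$ inputs carries a random hidden feature that must be stored in the weights, and prompts of fixed length follow an arbitrary full-support law over features and labels. As $V\to\infty$, we determine exactly the best loss achievable with $RV$ bits and show that multi-layer softmax transformers attain it. Every model that attains it behaves, on clean and corrupted prompts alike, as one fixed Bayes rule applied to a lossy memory of the features. Three results on behavior follow. First, however a model is trained, its accuracy with $M$ correct or flipped labels is within $(\ln2)\sqrt M R$ of its accuracy with random labels. Second, for binary features we find the optimal model in closed form, including the size at which flipped labels start to override its prior. Third, learning from unrelated labels emerges discontinuously when it competes with enough other knowledge: its log loss jumps at a critical size, although the pretraining loss is continuous.
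\end{abstract}

\section{Introduction}

A pretrained language model can perform a task from a few input--label pairs placed in its prompt \citep{brown}. This ability, in-context learning (ICL), changes in kind as models grow. Smaller models do almost as well with random labels as with correct ones \citep{min,pan}. \citet{wei23} flipped a growing fraction of the labels and found that small models keep answering from their semantic priors, while large models follow the flips and fall below chance. They also found that the ability to learn from unrelated labels, such as ``foo'' and ``bar'', appears with scale.

\citet{shi} asked why this happens and solved two stylized problems. One is a linear attention layer of bounded rank, and the other is a two-layer network with a bounded number of linear attention heads. In both, small optimal models keep the important features, and large ones keep more features and so admit more noise. They name the extension to real multi-layer transformers as a main obstacle. Their analysis also does not describe a semantic prior being overridden, or an ability appearing at a critical size. This leaves the following question.
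\begin{center}
\textit{Which in-context behaviors are forced by the size of a model, whatever its architecture?}
\end{center}

We answer it in a setting where size limits what a model can know. There are $V$ possible inputs. Each has a hidden feature, such as its sentiment, that cannot be read off its name. Tasks are defined on the features. A model with $N$ weights of $b$ bits has $R=bN/V$ bits per input, and it may spend them in any way. We show that the best way is always to keep an imperfect belief about each input and to run Bayesian inference on these beliefs. The inference rule is the same at every size.

The difference between small and large models then has a simple source. To use a semantic prior, a model must know something about one input, the query. To use a demonstration, it must know something about two inputs, the query and the demonstration. The first is worth order $R$ in log loss and the second only order $R^2$.

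\paragraph{Contributions and relation to earlier work:}
\begin{itemize}
\item We characterize the optimal loss and all optimal models, for every full-support prompt law and every size. Transformers of any fixed precision attain the optimum (Theorem~\ref{thm:main}).
\item We prove that the accuracy of every small model is insensitive to label noise, with no assumption on training (Theorem~\ref{thm:any}).
\item For binary features with arbitrarily correlated label noise, we give the unique optimum in closed form (Theorem~\ref{thm:binary}). It yields the accuracy at every size, flip rate and number of demonstrations (Theorem~\ref{thm:flip}).
\item We show that every skill has an integer order $k$ and gains $\Theta(R^k)$ from $R$ bits per input (Theorem~\ref{thm:order}). Skills of order at least two, which include balanced classification with unrelated labels, emerge by a jump when they compete with enough other knowledge (Theorem~\ref{thm:jump}).
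\end{itemize}

Earlier analyses of scale in ICL optimize over the weights of one tractable architecture. We instead apply a regularity lemma to the function that a model computes. Depth, softmax and non-convexity then play no role in the lower bound or in the description of the optimum. The price is a different data model from that of \citet{shi}: features are stored in a table rather than computed linearly from the input. Appendix~\ref{app:lim} lists the limitations.

\section{Related Work}

\textbf{In-context learning.} \citet{xie} interpret ICL as Bayesian inference. \citet{lin} and \citet{he} study how a pretrained prior competes with the demonstrations, and \citet{jeon} bound the error of the Bayes predictor by information theory. The predictors in these works have no size constraint. We derive a Bayes rule from loss minimization under such a constraint and identify what it conditions on. Besides \citet{shi}, \citet{bordelon} study scale through the width and depth of linear attention. \citet{gao} measure the parts of a real model's margin that follow the label words and the demonstrations. Both grow with size and the second grows faster, as in our formula~\eqref{eq:closed}.

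\textbf{Capacity and emergence.} Storage of random facts grows linearly with the number of parameters in experiments \citep{allenzhu}. Rate--distortion theory has been applied to the recall of single facts \citep{guo,wang}. Whether abilities emerge abruptly \citep{wei22} or only seem to under discontinuous metrics \citep{schaeffer} is debated. \citet{michaud} and \citet{huang} describe models that acquire skills in order of usefulness, and \citet{lavie} find a first-order transition in the learning of a copy head.

The closest work is \citet{gu}, who treat a trained model as an optimal learner of bounded capacity that divides its bits among domains. We use this allocation idea in Section~\ref{sec:emerge}. They solve the case of single-fact recall. They also bound capacity on average over worlds, which makes every loss curve convex, and their transition takes place over a window of sizes as wide as the entropy of the new facts. In our problem the loss couples several inputs and the size bound holds in every world. The loss curve can then be non-convex, and the transition occurs at a single value of $R$.

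\textbf{Techniques.} We use the weak regularity lemma of \citet{frieze}. Regularity is combined with large deviations in \citet{chatterjee}, and \citet{blasiok} show that loss-optimal networks of most sizes are multicalibrated. Theorem~\ref{thm:binary} rests on Mrs.\ Gerber's lemma \citep{wyner}, used as in the theory of information combining \citep{sutskover}. Our transformer stores a lossy source code and reads it by splitting addresses, an idea that goes back to \citet{lupanov}.

\section{Preliminary}\label{sec:prelim}

\textbf{Notations.} Logarithms, entropies and divergences are in bits, and $\ln$ is the natural logarithm. The set of distributions on $\Theta$ is $\Delta(\Theta)$. Let $J(t)$ be one minus the entropy of a random sign with mean $t$. It is even, increases from $0$ to $1$ on $[0,1]$, and satisfies $t^2/(2\ln2)\le J(t)\le t^2$. Let $m(R)\in[0,1]$ solve $J(m)=\min(R,1)$. Throughout, $V\to\infty$ with the other problem parameters fixed, and $o(1)$ tends to zero in probability.

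\textbf{In-context learning.} Let $\pi$ be a positive distribution on a finite set $\Theta$ of hidden features. A \emph{world} assigns to each input $v\in[V]$ an independent feature $\theta_v\sim\pi$. The world is the same in pretraining and in evaluation.

A \emph{prompt law} $K$ is a joint distribution of features $a=(a_1,\dots,a_n)\in\Theta^n$ and a sequence $y=(y_0,y_1,\dots,y_n)$. Here $y_0$ is a header from a finite set, such as an instruction, and $y_1,\dots,y_n$ are labels from a finite set $\cY$. We write $\bY$ for the set of such sequences. To generate a prompt, draw $(a,y)\sim K$, then draw each $x_i$ independently and uniformly from $\{v:\theta_v=a_i\}$. The model reads $y_0,x_1,y_1,\dots,x_n,y_n$ and never sees the features.

Our only assumption on the pretraining law is that $\kappa:=\min_{a,y}K(a,y)>0$. This permits any mixture of tasks, task-dependent inputs, and dependent examples, provided there is some noise. Evaluation laws are unrestricted.

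\textbf{Evaluation with flipped labels.} Let $\cY=\{\pm1\}$ and $1\le M<n$. Fix a header and a task $g:\Theta\to\{\pm1\}$ with $\E_\pi g=0$. Draw the features independently from $\pi$. The $M$ demonstrations have labels $g(a_i)$, each flipped independently with probability $q$. A model $f$ answers the query $x_{M+1}$ with its likelier label, breaking ties by a fixed rule. Let $\Acc_q(f)$ be the probability that it answers $g(a_{M+1})$. The case $q=1/2$ is that of random labels.

\textbf{Transformers.} Position $i$ receives the binary digits of $x_i-1$ and one-hot codes of $y_{i-1}$ and $i$, padded with zeros to the residual width. Each block adds causal multi-head softmax attention to the residual stream, and then adds an MLP $h\mapsto W_2\ReLU(W_1h+c)$. A linear map and a softmax give the prediction of $y_i$. Matrices are dense, and every entry of a matrix or bias counts as a weight. Weights are integers in $[-2^{b-1},2^{b-1})$, and each matrix or bias has a scale $2^e$ with $e$ an integer. Let $\cT(N,b)$ contain all such transformers with at most $N$ weights, at most $\sqrt N$ blocks, and $|e|\le N$. Counting weights, shapes and scales gives $\log|\cT(N,b)|\le bN+O(\sqrt N\log N)$.

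\section{General Prompt Laws}\label{sec:general}

\textbf{Model and loss.} A \emph{model} is any collection of maps $f_i(\cdot\mid x_{\le i},y_{<i})\in\Delta(\cY)$ for $i\in[n]$. Its pretraining loss in a given world is
\[
\cL(f)=\frac1n\sum_{i=1}^n\E\big[-\log f_i(y_i\mid x_{\le i},y_{<i})\big].
\]

\textbf{Measure model scale by bits.} A class $\cF$ of models, fixed before the world is drawn, has \emph{scale} $R$ if $\log|\cF|\le(R+o(1))V$. Training selects a member of $\cF$ and may depend on the world in any way. The class $\cT(\lfloor RV/b\rfloor,b)$ has scale $R$. So does any architecture with that many $b$-bit weights, including those with normalization, recurrence or experts.

\subsection{Optimal Solution}

A \emph{belief} is a point $z\in\Delta(\Theta)$. A \emph{profile} is a distribution $\nu$ over beliefs with mean $\pi$. It describes a noisy observation of a feature through the posterior that the observation induces. When the feature is $a$, the belief has law $\nu_a(dz)=z(a)\nu(dz)/\pi(a)$. The observation carries $I(\nu)=\E_\nu\KL(z\|\pi)$ bits.

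Draw $(a,y)\sim K$, and then draw $z_i\sim\nu_{a_i}$ independently. The conditional law of the next label is
\begin{equation}\label{eq:bayes}
B_i(y_i\mid z_{\le i},y_{<i})\ \propto\ \sum_{a_{\le i}}K(a_{\le i},y_{\le i})\prod_{j\le i}\frac{z_j(a_j)}{\pi(a_j)} .
\end{equation}
This rule does not depend on $\nu$. Define
\begin{equation}\label{eq:law}
\cL(\nu)=\frac1n\sum_{i=1}^nH(y_i\mid z_{\le i},y_{<i}),
\qquad
L(R)=\min_{\nu:\ I(\nu)\le R}\cL(\nu).
\end{equation}
The minimizers are the \emph{optimal profiles} at scale $R$.

A \emph{belief table} assigns a belief $z_v$ to each input $v$. It \emph{has profile} $\nu$ if, for every $a$, the empirical distribution of $z_v$ over $\{v:\theta_v=a\}$ is $\nu_a$. The model $B^z$ looks up the beliefs of its inputs and applies~\eqref{eq:bayes}, so $\cL(B^z)=\cL(\nu)$. We compare models by
\[
\dist(f,f')=\E_{x\text{ uniform on }[V]^n}\ \max_{i,y}\big\|f_i(\cdot\mid x_{\le i},y_{<i})-f'_i(\cdot\mid x_{\le i},y_{<i})\big\|_1 .
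\]
Under any prompt law, the density of $x$ with respect to the uniform distribution is bounded with high probability. Models at distance $o(1)$ therefore agree up to $o(1)$ under every evaluation law, and also under adversarial labels.

Call a model \emph{optimal at scale $R$} if it is selected from a class of scale $R$ and $\cL(f)\le L(R)+o(1)$.

\begin{theorem}[Optimal solution at every scale]\label{thm:main}
Fix $\pi$, a pretraining law $K$, a scale $R>0$ and a precision $b\ge2$. Let $\cT=\cT(\lfloor RV/b\rfloor,b)$.
\begin{enumerate}
\item[(a)] Every class $\cF$ of scale $R$ satisfies $\min_{f\in\cF}\cL(f)\ge L(R)-o(1)$.
\item[(b)] Transformers attain this bound: $\min_{f\in\cT}\cL(f)=L(R)+o(1)$.
\item[(c)] If $f$ is optimal at scale $R$, there is a belief table $z$ with $\dist(f,B^z)=o(1)$. Its profile is within $o(1)$ of an optimal profile in Wasserstein distance.
\item[(d)] The conclusion of (c) also holds for any minimizer over $\cT$ of the empirical loss on $N_{\rm tr}$ independent prompts, if $N_{\rm tr}/V\to\infty$.
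\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:general}. A model may store facts about tuples of inputs, and it need not represent single inputs at all. However, the weak regularity lemma splits the inputs into a bounded number of cells, depending only on $f$, such that the loss nearly depends only on the feature frequencies in each cell. These frequencies give a belief table with a profile $\nu$, and
\[
\cL(f)\ge\cL(\nu)+c\,\dist(f,B^z)^2-o(1)
\]
for a constant $c>0$. A fixed partition reveals more than $r$ bits per input with probability at most about $2^{-rV}$. A union bound over the class gives $I(\nu)\le R+o(1)$. This proves (a) and (c). For (b), we compress the world with a lossy block code and store it in both matrices of one MLP.
\end{proof}

\textbf{What changes when the model grows?} Only the beliefs change. In particular, every global minimizer among transformers of a given parameter count computes~\eqref{eq:bayes} on a belief table, up to $o(1)$, whatever its depth and width. Questions about its behavior reduce to problem~\eqref{eq:law}, in which neither $V$ nor the network appears.

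\subsection{Behavior Difference}

The same reduction applies to models that are far from optimal.

\begin{theorem}[Label noise has little effect on small models]\label{thm:any}
For every class $\cF$ of scale $R$ and every evaluation task $g$ as in Section~\ref{sec:prelim},
\[
\max_{f\in\cF}\ \max_{q\in[0,1]}\ \big|\Acc_q(f)-\Acc_{1/2}(f)\big|\le(\ln2)\sqrt M\,R+o(1).
\]
\end{theorem}

\textbf{Implications.} This covers any model produced by gradient descent, on any data. For comparison, a model of the same scale can answer a binary feature from memory with accuracy $(1+m(R))/2\ge(1+\sqrt R)/2$ for $R\le1$ (Section~\ref{sec:binary}). When $R\ll1/M$, the effect of the labels is negligible next to this advantage. A model whose accuracy responds to flipped labels by a constant needs $\Omega(V/\sqrt M)$ bits. The constant $\ln2$ cannot be improved: with $\varepsilon=1/2$ and $M=1$, Theorem~\ref{thm:flip} gives a difference of $m(R)^2/2\sim(\ln2)R$ as $R\to0$.

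\section{Binary Classification with Semantic Priors}\label{sec:binary}

\textbf{Data and task.} Let $\Theta=\cY=\{\pm1\}$, let $\pi$ be uniform, and use a single header. The features $a_i$ in a prompt are independent and uniform. The labels are $y_i=a_ie_i$, where the noise vector $e\in\{\pm1\}^n$ is independent of $a$. The law of $e$ has full support and is not uniform, and is otherwise arbitrary. For example, each prompt may have its own random flip rate.

\subsection{Optimal Solution}

A small model could know a few inputs well, or know all inputs poorly. The next theorem shows that it must do the latter.

\begin{theorem}[Optimal solution for binary features]\label{thm:binary}
Let $R>0$ and $m=m(R)$. The optimal profile is unique. Under it, the belief has mean $+m$ or $-m$, each with probability $1/2$. Moreover
\[
L(R)=\tfrac1nH(e_1\xi_1,\dots,e_n\xi_n),
\]
where the $\xi_i$ are independent signs of mean $m$, independent of $e$.
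\end{theorem}

\begin{proof}[Proof sketch]
By Mrs.\ Gerber's lemma, the entropy of the labels is convex in the number of bits known about each single input. Jensen's inequality, applied one position at a time, favors equal knowledge of all inputs. See Appendix~\ref{app:binary}.
\end{proof}

\subsection{Behavior Difference}

Now let $e_i=s\eta_i$. The $\eta_i$ are independent annotation errors with mean $\beta\in(0,1)$. The independent sign $s$ is shared by the whole prompt and equals $-1$ with probability $\varepsilon\in(0,1/2]$. Thus a fraction $\varepsilon$ of pretraining prompts use the label words in reverse. Put
\[
\Lambda=\ln\frac{1-\varepsilon}{\varepsilon},\qquad m=m(R),\qquad T=\frac{\Lambda}{2\artanh(\beta m)} .
\]
The number $\Lambda$ is the strength of the semantic prior. We evaluate on the task $g(a)=a$.

\begin{theorem}[Behavior difference under flipped labels]\label{thm:flip}
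Let $f$ be optimal at scale $R$. There is a guess $\sigma:[V]\to\{\pm1\}$ that equals $\theta_v$ on a fraction $(1+m)/2+o(1)$ of the inputs, such that the mean of $f_{M+1}$ is
\begin{equation}\label{eq:closed}
\beta m\,\sigma(x_{M+1})\,\tanh\Big(\frac\Lambda2+\artanh(\beta m)\sum_{i=1}^My_i\,\sigma(x_i)\Big),
\end{equation}
up to $o(1)$ in the sense of $\dist$. Exclude ties by assuming $T\notin\{M,M-2,\dots,-M\}$. Then $\Acc_q(f)=A_q+o(1)$, where
\begin{equation}\label{eq:acc}
A_q=\frac{1+m}2-m\Pr[S_q<-T]
\end{equation}
and $S_q$ is a sum of $M$ independent signs of mean $m(1-2q)$. Furthermore:
\begin{enumerate}
\item[(a)] With clean labels, $\frac{1+m}2-e^{-\Lambda}\le A_0\le\frac{1+m}2$.
\item[(b)] If $\beta m<\tanh\frac{\Lambda}{2M}$, then $A_q=\frac{1+m}2$ for all $q$. For all but an $o(1)$ fraction of input sequences, no choice of labels changes the answer. If $\beta m>\tanh\frac{\Lambda}{2M}$, then $A_q$ is strictly decreasing in $q$.
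\item[(c)] For each $q\ge1/2$, the accuracy $A_0-A_q$ lost to noise is nondecreasing in $R$.
\item[(d)] If $\Delta:=Mm(2q-1)-T>0$, then $A_q\le\frac{1-m}2+m\,e^{-\Delta^2/(2M)}$.
\end{enumerate}
\end{theorem}

\textbf{Implications.} Formula~\eqref{eq:closed} checks each demonstration against the model's own guess. The model reverses its answer when disagreements outnumber agreements by more than $T$. A small model is often wrong and is calibrated about this, so it attributes disagreements to its own errors. A large model is rarely wrong, so it concludes that the labels have been reversed. The knowledge that makes it more accurate on clean prompts also makes it easier to mislead.

The mean of $S_q$ crosses $-T$ when $M(2q-1)\,m\artanh(\beta m)=\Lambda/2$. For small $m$ this reads
\[
R\cdot M\approx\frac{\log((1-\varepsilon)/\varepsilon)}{4\beta(2q-1)} .
\]
So more demonstrations can substitute for more parameters, in line with the many-shot experiments of \citet{agarwal}.

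\section{Semantically Unrelated Labels and Emergence}\label{sec:emerge}

\textbf{Data and task.} A \emph{skill} is a triple $(\Theta,\pi,K)$ with $K$ of full support. Its \emph{gain} is $G(R)=L(0)-L(R)$, the improvement over the best model that ignores the inputs. Its \emph{order} is
\[
k=\min\big\{|S|:\ I(y_i;a_S\mid y_{<i})>0\text{ for some }i\text{ with }S\subseteq[i]\big\}.
\]
This is the fewest inputs whose features must be known together to help predict a label. We exclude skills for which no such $S$ exists, since they have $G=0$.

The main example is \emph{balanced classification}, with $n\ge2$. Draw a task $g:\Theta\to(-1,1)$ from a distribution on finitely many nonzero functions with $\E_\pi g=0$. Given $g$, the examples are independent, with $a_i\sim\pi$ and with $y_i$ a sign of mean $g(a_i)$. The average task $\bar g=\E g$ is the semantic prior. The labels are \emph{semantically unrelated} if $\bar g=0$, as when the two label words are assigned at random in each prompt.

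A \emph{mixture} of skills with weights $p_j>0$, and with common $n$ and $\cY$, gives each input one independent feature per skill. A prompt uses skill $j$ with probability $p_j$ and records $j$ in its header. Its $j$-th features and its labels follow $K_j$, and its other features are independent draws from their priors. A mixture is itself a skill.

\subsection{Optimal Solution}

\begin{theorem}[Gain of a skill]\label{thm:order}
For a skill of order $k$ there are constants $c,C>0$ such that
\[
cR^k\le G(R)\le CR^k\qquad\text{for }0\le R\le H(\pi).
\]
Balanced classification has order $1$ if $\bar g\ne0$, and order $2$ if $\bar g=0$.
\end{theorem}

\begin{lemma}[Optimal solution for mixtures]\label{lem:mix}
A mixture of skills with loss curves $L_j$ has
\[
L(R)=\min\Big\{\sum_jp_jL_j(r_j):\ r_j\ge0,\ \sum_jr_j\le R\Big\}.
\]
The losses of an optimal model on the separate skills are within $o(1)$ of $(L_j(r_j))_j$ for some minimizer $(r_j)_j$.
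\end{lemma}

\textbf{Which features does a small model keep?} A \emph{recall skill} is the binary setting of Section~\ref{sec:binary} with independent $e_i$ of mean $\beta_j\in(0,1)$. Its gain is $J(\beta_jm(r))$, whose slope decreases strictly from $\beta_j^2$ to $0$ on $[0,1]$ (Lemma~\ref{lem:gerber}). In a mixture of $d$ recall skills with $0<R<d$, the optimum equalizes the weighted slopes. So feature $j$ is stored exactly when $p_j\beta_j^2$ exceeds a threshold that decreases with $R$, and every $r_j$ is continuous in $R$. This recovers, with no restriction on the architecture, the finding of \citet{shi} that small models keep only the important features.

\subsection{Behavior Difference}

Skills of higher order behave differently. Mix a target skill of weight $p$ and gain $G$ with a \emph{background} skill of weight $1-p$, loss curve $L_0$ and feature entropy $H_0$. We assume that
\begin{equation}\label{eq:background}
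\begin{gathered}
L_0\text{ is strictly convex on }[0,H_0],\text{ and}\\
(1-p)\big[L_0(H_0-r)-L_0(H_0)\big]<p\,G(r)\text{ for some }r\in(0,H_0].
\end{gathered}
\end{equation}
In words, the background has diminishing returns, and its last bits are worth less than the target. The gain of a model on the target is the target's value of $L(0)$ minus the model's log loss on target prompts.

\begin{theorem}[Discontinuous emergence]\label{thm:jump}
Let the target have order at least $2$, and assume~\eqref{eq:background}. There are $R_c\in(0,H_0)$ and $\gamma>0$ such that every model optimal at scale $R$ has
\[
\text{gain }o(1)\text{ on the target if }R<R_c,
\qquad
\text{gain at least }\gamma-o(1)\text{ if }R>R_c .
\]
The total loss $L(R)$ is continuous. Condition~\eqref{eq:background} holds whenever the background is a mixture of more than $1/(p\,G(1))$ recall skills.
\end{theorem}

\begin{proof}[Proof sketch]
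Moving $r$ bits per input to the target costs $\Omega(r)$ on the background and returns $O(r^2)$. So an optimal allocation to the target is zero or bounded away from zero. Convexity of $L_0$ makes the allocation monotone in $R$. See Appendix~\ref{app:emerge}.
\end{proof}

The jump can cover almost the whole range from chance to perfect prediction. With unrelated labels the first label is unpredictable, so the largest possible gain is $1-1/n$.

\begin{proposition}[An almost complete jump]\label{prop:full}
For every $n\ge2$ and $\delta>0$ there is a mixture as in Theorem~\ref{thm:jump} with $\gamma\ge1-1/n-\delta$. Its target is the skill of Theorem~\ref{thm:flip} with $\varepsilon=1/2$, and its background is a mixture of recall skills.
\end{proposition}

\textbf{Implications.} The jump is in log loss, so it is not produced by a discontinuous metric. It occurs at the optimum, so it is not produced by a failure of training. Below $R_c$, the loss on the target is flat in $R$ and gives no sign of the coming transition.

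\section{Numerical Illustration}

Table~\ref{tab} evaluates~\eqref{eq:acc} with $M=16$, the number of demonstrations used by \citet{shi}. We chose $\Lambda=14$ and $\beta=0.98$ for illustration and did not fit them to data. The threshold in Theorem~\ref{thm:flip}(b) is then $R\approx0.13$. The rows show the pattern reported by \citet{wei23}: the small model is flat, larger models are better on clean prompts, and the order reverses when most labels are flipped.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$R$ & $m$ & $q=0$ & $q=0.25$ & $q=0.5$ & $q=0.75$ & $q=1$\\
\midrule
0.12 & 0.40 & 70.0 & 70.0 & 70.0 & 70.0 & 70.0\\
0.39 & 0.70 & 85.0 & 85.0 & 84.3 & 72.1 & 29.7\\
0.83 & 0.95 & 97.5 & 97.5 & 87.5 & 23.8 & 2.5\\
\bottomrule
\end{tabular}
\caption{Limiting accuracy (\%) of optimal models at flip rate $q$, computed from~\eqref{eq:acc}.}\label{tab}
\end{table}

\section{Discussion of the Sources of Noise}

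Formula~\eqref{eq:closed} separates three sources of noise.

\textbf{Compression noise.} A model with $R<1$ is unsure of the features. Even nearly clean pretraining data look noisy to it, so it learns to discount the demonstrations.

\textbf{Independent label noise.} The parameter $\beta$ enters~\eqref{eq:closed} only through the product $\beta m$. A large model pretrained on noisier labels therefore weighs demonstrations as a smaller model does, while keeping its more accurate guesses.

\textbf{Noise shared across a prompt.} Reversed prompts are what make the demonstrations informative. Making them rarer raises $\Lambda$, and with it the size needed to override the prior. \citet{wei23} report that instruction tuning makes overriding harder, which is the effect that a larger $\Lambda$ has here.

\section{Conclusion}

When size limits what a model knows about its inputs, the optimal in-context learner can be determined without fixing an architecture. It applies a single Bayes rule to compressed knowledge. Semantic priors need knowledge of one input, and learning from labels needs knowledge of two. In this setting, that difference accounts for the insensitivity of small models to labels, the overriding of priors by large models, and the abrupt emergence of learning from unrelated labels.

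\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Limitations}\label{app:lim}

Features are finite and independent across inputs. Natural language has shared structure, so $V$ is best read as the number of independent things a model must know. The prompt length is fixed as $V$ grows, and our proofs give very slow convergence rates. We do not analyze gradient descent. Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:any} hold for every trained model, but the exact descriptions of behavior require near-optimal loss. Our transformer attains that loss with one very wide MLP and with lookup tables exponential in $n$. A family with a prescribed shape may not attain it. We report no experiments on language models.

\section{Deferred Proofs for General Prompt Laws}\label{app:general}

For a prompt law $K'$ and beliefs $z_1,\dots,z_n$, put
\[
w_{K'}(z_1,\dots,z_n;y)=\sum_aK'(a,y)\prod_{j=1}^n\frac{z_j(a_j)}{\pi(a_j)} .
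\]
If $(a,y)\sim K'$ and $z_j\sim\nu_{a_j}$, this is the density of the beliefs and labels with respect to $\nu^{\otimes n}$ times counting measure. For the pretraining law, $w_K\ge\kappa$. Also $B_i\ge\kappa$, because $B_i$ is a weighted average of the distributions $K(\cdot\mid a_{\le i},y_{<i})$. We write $z_x=(z_{x_1},\dots,z_{x_n})$.

\subsection{Reduction to Belief Tables}

\begin{lemma}\label{lem:reduce}
Let $\cF$ have scale $R$. For each $f\in\cF$, let $F^f:[V]^n\times\bY\to[0,1]$ be a function that does not depend on the world. With probability tending to one, every $f\in\cF$ has a belief table $z$ with a profile $\nu$, and a distribution $\lambda$ on $[V]$, such that:
\begin{enumerate}
\item[(i)] $\lambda(v)\ge1/(2V)$ for all $v$, and $z_v$ has law $\nu$ when $v\sim\lambda$;
\item[(ii)] for every prompt law $K'$,
\[
\E_{K'}F^f(x,y)=\E_{x\sim\lambda^{\otimes n}}\sum_yw_{K'}(z_x;y)F^f(x,y)+o(1);
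\]
\item[(iii)] $I(\nu)\le R+o(1)$.
\end{enumerate}
The error terms are uniform in $f$ and $K'$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. We prove the lemma with errors $O(\delta)$, and then let $\delta$ tend to zero slowly with $V$. Write $F=F^f$.

\emph{A partition that depends only on $f$.} Given a partition of $[V]$, let $\bar F(\cdot,y)$ be the average of $F(\cdot,y)$ on each product of cells. We claim that some partition with at most $C_\delta=2^{n|\bY|/\delta^2}$ cells satisfies
\begin{equation}\label{eq:regular}
\Big|\E_{x\text{ uniform}}\big[(F-\bar F)(x,y)\,\mathbf 1\{x\in U_1\times\dots\times U_n\}\big]\Big|\le\delta
\end{equation}
for all $y$ and all $U_1,\dots,U_n\subseteq[V]$. This is the argument of \citet{frieze}. Start with one cell. If~\eqref{eq:regular} fails, refine by $U_1,\dots,U_n$, which multiplies the number of cells by at most $2^n$. By Cauchy--Schwarz, $\bar F(\cdot,y)$ moves by more than $\delta$ in $L^2$. By Pythagoras, $\sum_y\|\bar F(\cdot,y)\|_2^2$ grows by more than $\delta^2$. This sum is at most $|\bY|$, which proves the claim.

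\emph{Proof of (i).} Let $\hat\pi$ be the empirical distribution of the features in the world. With probability tending to one, $\hat\pi$ and $\pi$ agree entrywise within a factor $1+\delta$. Assume this. Let $Q(t\mid a)$ be the fraction of the inputs with feature $a$ that lie in cell $t$. Put
\[
Q(t)=\sum_a\pi(a)Q(t\mid a),\qquad \hat Q(t)=\sum_a\hat\pi(a)Q(t\mid a)=|t|/V .
\]
For $v\in t$, set $z_v(a)=\pi(a)Q(t\mid a)/Q(t)$ and $\lambda(v)=Q(t)/|t|$. Since $\hat Q\le2Q$, we have $\lambda(v)\ge1/(2V)$. Let $\nu$ be the law of $z_v$ under $\lambda$. The identity
\begin{equation}\label{eq:cell}
Q(t)\,z_v(a)/\pi(a)=Q(t\mid a)\qquad(v\in t)
\end{equation}
shows that $\nu$ has mean $\pi$ and that the table has profile $\nu$.

\emph{Proof of (ii).} Given $(a,y)$, the sequence $x$ is uniform on a product set of density at least $(\min\pi/2)^n$. So~\eqref{eq:regular} gives $\E_{K'}F=\E_{K'}\bar F+O(\delta)$. Moreover,
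\[
\E_{K'}\bar F=\sum_{a,y}K'(a,y)\sum_{t_1,\dots,t_n}\bar F(t_1,\dots,t_n,y)\prod_jQ(t_j\mid a_j).
\]
By~\eqref{eq:cell}, and since $\lambda$ is uniform within cells, this is the main term in (ii).

\emph{Proof of (iii).} Let $\hat\pi_t$ be the empirical distribution of features in cell $t$, and let $D=\sum_t\hat Q(t)\KL(\hat\pi_t\|\pi)$. The partition does not depend on the world. By the method of types \citep[Section~11.1]{cover}, each possible value of $(\hat\pi_t)_t$ has probability at most $2^{-VD}$. There are at most $(V+1)^{C_\delta|\Theta|}$ such values. Hence
\[
\Pr[D>R+\delta\text{ for some }f\in\cF]\le|\cF|\,(V+1)^{C_\delta|\Theta|}\,2^{-V(R+\delta)}\to0 .
\]
An average of divergences to a common distribution is smallest when that distribution is the corresponding mixture. Using this in the first and last inequalities,
\begin{align*}
I(\nu)&=\sum_a\pi(a)\KL(Q(\cdot\mid a)\|Q)\le\sum_a\pi(a)\KL(Q(\cdot\mid a)\|\hat Q)\\
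&\le(1+\delta)\sum_a\hat\pi(a)\KL(Q(\cdot\mid a)\|\hat Q)
=(1+\delta)\sum_t\hat Q(t)\KL(\hat\pi_t\|\hat\pi)\le(1+\delta)D. \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (a) and (c)]
Let $\Gamma=(2+\log|\cY|)/\kappa$. For $P,P'\in\Delta(\cY)$ with $P\ge\kappa$ entrywise,
\begin{equation}\label{eq:clip}
\sum_{u\in\cY}P(u)\min\{\Gamma,-\log P'(u)\}\ge H(P)+\tfrac12\|P-P'\|_1^2 .
\end{equation}
If no term is clipped, this follows from Pinsker's inequality. Otherwise the left side is at least $\kappa\Gamma=\log|\cY|+2$, which bounds the right side.

Let $\cL_\Gamma(f)\le\cL(f)$ be the loss with each term clipped at $\Gamma$. Apply Lemma~\ref{lem:reduce} to the clipped loss on a prompt, divided by $\Gamma$. Consider the distribution $\lambda^{\otimes n}(x)\,w_K(z_x;y)$. Since $\E_\lambda z_v=\pi$, summing out $x_{>i}$ and $y_{>i}$ shows that $y_i$ has conditional law $B^z_i$ given $(x_{\le i},y_{<i})$. Under this distribution, $(z_x,y)$ has the law used to define $\cL(\nu)$. So~\eqref{eq:clip} gives, uniformly in $f$,
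\begin{align}
\cL_\Gamma(f)&\ge\cL(\nu)+\frac1{2n}\E_{x\sim\lambda^{\otimes n}}\sum_yw_K(z_x;y)\sum_i\|f_i-B_i^z\|_1^2-o(1)\notag\\
&\ge\cL(\nu)+\frac{\kappa}{2^{n+1}n}\dist(f,B^z)^2-o(1).\label{eq:key}
\end{align}
The second line uses $w_K\ge\kappa$, $\lambda\ge1/(2V)$ and Jensen's inequality.

Since $I(\nu)\le R+o(1)$ and $L$ is continuous (Lemma~\ref{lem:compact}), we have $\cL(\nu)\ge L(R)-o(1)$. This proves (a). If $\cL_\Gamma(f)\le L(R)+o(1)$, then~\eqref{eq:key} forces $\dist(f,B^z)=o(1)$ and $\cL(\nu)\le L(R)+o(1)$. Lemma~\ref{lem:compact} then gives (c).
\end{proof}

\begin{proof}[Proof of (b)]
Fix $\delta>0$. By (a), it suffices to construct a member of $\cT$ with loss at most $L(R)+3\delta$, with probability tending to one.

\emph{The code.} By Lemma~\ref{lem:compact}, some finitely supported profile $\nu$ has $I(\nu)<R$ and $\cL(\nu)\le L(R)+\delta$. Fix $R'\in(I(\nu),R)$. The joint law $P(a,z)=\nu(z)z(a)$ has first marginal $\pi$ and mutual information $I(\nu)$.

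We use the covering lemma \citep[Lemma~3.3]{elgamal} in the following form. For any rate above $I(\nu)$ there are codebooks of that rate in $(\operatorname{supp}\nu)^\ell$, and encoders, such that the joint empirical distribution of $\ell$ independent features and their codeword tends to $P$ in probability as $\ell\to\infty$. Take $\ell$ to be a large fixed power of two, put $k=\lfloor R'\ell/b\rfloor$, and use a codebook of $2^{kb}$ words. Each word is named by $k$ signed $b$-bit digits.

Cut $[V]$ into consecutive segments of length $\ell$ and encode each one. An incomplete last segment gets an arbitrary word. This defines a belief table $z$. By the law of large numbers over segments, the empirical law of $(\theta_v,z_v)$ is as close to $P$ as we wish when $\ell$ is large, with probability tending to one. The loss of $B^z$ is a fixed polynomial in the conditional frequencies of $z_v$ given $\theta_v$. So we may assume $\cL(B^z)\le L(R)+2\delta$.

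\emph{The network.} Let $U$ be a power of two in $[V^{1/4},2V^{1/4})$, and let $A=\lceil V/(2\ell U)\rceil$. Split the binary digits of an input into $(u,\omega,j,t)$, which take at most $A$, $2$, $U$ and $\ell$ values respectively. The triple $(u,\omega,j)$ names a segment, and $t$ is the place within it. The residual stream has $kU$ \emph{data} coordinates, in $U$ groups of $k$, and $O(\log V)$ \emph{control} coordinates, which include the input.

We first allow integer weights of size $O(\log V)$ outside one MLP, the memory. Two facts are used. The Hamming distance to a fixed string is an integer affine function of the bits, so $\ReLU(1-\Ham)$ tests equality. Also, an MLP of constant size with integer weights computes any integer-valued map on a fixed finite set of integer vectors. To see this, separate the vectors by an integer linear form, and note that $\ReLU(h+1)-2\ReLU(h)+\ReLU(h-1)=\mathbf 1\{h=0\}$ for integers $h$. We call such an MLP a lookup. Attention is zero except in the last block.

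\begin{enumerate}
\item For each bit $u_l$ of $u$, write $2^{kb+1}u_l$ and $2^{kb+1}(1-u_l)$ to control coordinates. If $\omega=0$, write $(1,2^b,\dots,2^{(k-1)b})$ to data group $j$ and set a control coordinate $\tau$ to $2^{kb}$. If $\omega=1$, leave the data at zero and set $\tau=1$.

\item The memory has $A$ hidden units. Unit $u'$ computes
\[
\ReLU\big(\langle\text{data part of row $u'$ of }W_1,\ \text{data}\rangle+\tau-2^{kb+1}\Ham(u,u')\big).
\]
By step 1, this needs only weights $0,\pm1$ on the control coordinates. For each $j'$, group $j'$ of this row holds the digits of segment $(u',0,j')$. Group $j'$ of column $u'$ of $W_2$ holds the digits of segment $(u',1,j')$. Every unit also adds its activation to a common control coordinate.

The inner product has absolute value less than $2^{kb}$, so only unit $u$ is active. If $\omega=0$, its activation is $2^{kb}$ plus the number whose signed base-$2^b$ digits we seek, and this determines the digits. If $\omega=1$, its activation is $1$, and the digits appear in data group $j$.

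\item The data coordinates are now integers bounded in absolute value by a constant integer $C$. For each coordinate $h$ in each group $j'$, compute $\ReLU(h+C-2C\Ham(j,j'))$. Summing over $j'$ copies group $j$, shifted by $C$, to $k$ control coordinates.

\item A lookup reads $\omega$, $t$, the activation, the copied group, $y_{i-1}$ and $i$. These range over a set that does not depend on $V$, and they determine $z_{x_i}$. It writes $n!$ times a one-hot code of $(i,z_{x_i},y_{i-1})$.

\item One attention head with zero scores averages these codes over the positions up to $i$, and writes the average to fresh control coordinates. The average is an integer vector that determines $i$, $z_{x_1},\dots,z_{x_i}$ and $y_{<i}$. A lookup writes the nearest integers to $2^e\ln B_i$. The readout has scale $2^{-e}$.
\end{enumerate}
For a large constant $e$, this model has loss at most $L(R)+3\delta$, and all its probabilities are at least $\kappa/2$.

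\emph{Precision and size.} Outside the memory, data coordinates are read only with weights $0$ and $1$. Keep $O(\log V)$ copies of each control coordinate and of the constant $1$, using one extra initial block to create the copies of the input and of the constant. An input weight or bias of size $s$ then becomes $s$ weights $\pm1$. An output weight of size $s$ is realized by $s$ copies of the hidden unit. All weights outside the memory are now in $\{0,\pm1\}$, which is allowed since $b\ge2$.

The residual width is $kU+O(\log^2V)$. The memory therefore has $(1+o(1))\,2AkU=(1+o(1))\,kV/\ell$ weights. Everything else has $O(U^2\log V)=o(V)$ weights. The total is at most $(R'+o(1))V/b$, which is below $\lfloor RV/b\rfloor$ for large $V$.
\end{proof}

\begin{proof}[Proof of (d)]
Write $\hat\cL$ and $\hat\cL_\Gamma$ for the empirical losses. Since $\log|\cT|=O(V)=o(N_{\rm tr})$, Hoeffding's inequality and a union bound give $\max_{\cT}|\hat\cL_\Gamma-\cL_\Gamma|=o(1)$. Let $f^\circ$ be the model constructed in (b), with $\delta\to0$ slowly. Its loss is never clipped, because $\Gamma\ge\log(2/\kappa)$. An empirical minimizer $f$ thus satisfies
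\[
\cL_\Gamma(f)\le\hat\cL(f)+o(1)\le\hat\cL(f^\circ)+o(1)=\hat\cL_\Gamma(f^\circ)+o(1)\le L(R)+o(1).
\]
This is the only property of $f$ used in the proof of (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

\begin{proof}
Let $d(x,y)\in\{\pm1\}$ be the answer of $f$, and apply Lemma~\ref{lem:reduce} to $F^f=\mathbf 1\{d(x,y)=y_{M+1}\}$. Take for $K'$ the evaluation law at flip rate $q$, with $y_{M+1}=g(a_{M+1})$ and with any later positions filled in arbitrarily. Put $g_i=\sum_az_{x_i}(a)g(a)$. Since the features are independent, $w_{K'}$ factorizes over the first $M+1$ positions, and
\[
\Acc_q(f)=\frac12+\frac12\E_{x\sim\lambda^{\otimes n}}\Big[g_{M+1}\sum_{y_1,\dots,y_M}P_q(y\mid x)\,d(x,y)\Big]+o(1),
\]
where $P_q(y\mid x)=\prod_{i\le M}\frac{1+(1-2q)y_ig_i}2$. By Pinsker's inequality,
\[
\|P_q-P_{1/2}\|_1^2\le2\ln2\sum_{i\le M}J(g_i).
\]
Since $g$ is a uniform sign under $\pi$, data processing gives $\E J(g_i)\le I(\nu)$. Hence also $\E g_{M+1}^2\le2\ln2\,I(\nu)$. By Cauchy--Schwarz,
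\[
|\Acc_q(f)-\Acc_{1/2}(f)|\le\tfrac12\sqrt{2\ln2\,I(\nu)}\,\sqrt{2\ln2\,M\,I(\nu)}+o(1).
\]
Now use $I(\nu)\le R+o(1)$. All errors are uniform in $f$ and $q$.
\end{proof}

\subsection{Auxiliary Lemma}

\begin{lemma}\label{lem:compact}
The minimum in~\eqref{eq:law} is attained. The function $L$ is continuous, nonincreasing, and constant for $R\ge H(\pi)$. Profiles with $I(\nu)\le R+o(1)$ and $\cL(\nu)\le L(R)+o(1)$ are within $o(1)$ of the set of optimal profiles. For $R,\delta>0$, some finitely supported profile has $I(\nu)<R$ and $\cL(\nu)\le L(R)+\delta$.
\end{lemma}

\begin{proof}
Profiles form a compact set in Wasserstein distance. The functional $I$ is continuous and at most $H(\pi)$. The functional $\cL$ is continuous, since it is the integral of the continuous function $-\frac1n\sum_yw_K\sum_i\log B_i$ against $\nu^{\otimes n}$. Passing to convergent subsequences gives attainment, right continuity of $L$, and the statement about nearly optimal profiles.

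Mix an optimal profile with the point mass at $\pi$, giving the latter a small weight $t$. This multiplies $I$ by $1-t$ and changes $\cL$ little, which gives left continuity. Next, split the simplex into finitely many small pieces, and replace each belief by the mean belief in its piece. This keeps the mean $\pi$, does not increase $I$ by convexity, and changes $\cL$ little.
\end{proof}

\section{Deferred Proofs for Binary Classification}\label{app:binary}

\subsection{Proof of Theorem~\ref{thm:binary}}

\begin{proof}
Since $I(\nu)\le1$ always, we may assume $R\le1$. Write the mean of the belief $z_i$ as $\sigma_it_i$, with $\sigma_i=\pm1$ and $t_i\in[0,1]$. Then $I(\nu)=\E J(t_i)$. Given the beliefs, the signs $\xi_i=a_i\sigma_i$ are independent with means $t_i$, and $y_i\sigma_i=e_i\xi_i$. Also $z_{>i}$ is independent of $(z_{\le i},y_{\le i})$. The chain rule therefore gives
\[
n\cL(\nu)=H(y\mid z_1,\dots,z_n)=\E\,\Phi\big(J(t_1),\dots,J(t_n)\big).
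\]
Here $\Phi(r_1,\dots,r_n)$ is the entropy of $(e_j\xi_j)_j$ when the $\xi_j$ are independent with means $m(r_j)$, and the $t_j$ are i.i.d.

Fix $i$ and let $u_i=\E[e_i\mid(e_j\xi_j)_{j\ne i}]$. Full support gives $|u_i|<1$. By the chain rule,
\[
\Phi(r_1,\dots,r_n)=H\big((e_j\xi_j)_{j\ne i}\big)+1-\E J\big(u_i\,m(r_i)\big).
\]
Neither the first term nor the law of $u_i$ depends on $r_i$. By Lemma~\ref{lem:gerber}, $\Phi$ is convex and nonincreasing in $r_i$. Both properties are strict if $\Pr[u_i\ne0]>0$. Put $\bar r=I(\nu)\le R$. Jensen's inequality in each coordinate gives
\begin{equation}\label{eq:jensen}
n\cL(\nu)\ge\Phi(\bar r,\dots,\bar r)\ge\Phi(R,\dots,R),
\end{equation}
with equality for the stated profile.

For uniqueness, note that $e$ is not uniform, so $\E\prod_{j\in S}e_j\ne0$ for some nonempty $S$. Pick $i\in S$. If $r_j>0$ for all $j\ne i$, then
\[
\E\Big[u_i\prod_{j\in S\setminus\{i\}}e_j\xi_j\Big]=\E\Big[\prod_{j\in S}e_j\Big]\prod_{j\in S\setminus\{i\}}m(r_j)\ne0,
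\]
so $\Pr[u_i\ne0]>0$. Treat coordinate $i$ last in each inequality of~\eqref{eq:jensen}. The second inequality is then strict unless $\bar r=R$. If $\bar r=R$, the first is strict unless $t_i=m(R)$ almost surely. Finally, $\nu$ has mean $\pi$, so the two signs of $\sigma_i$ are equally likely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flip}}

\begin{proof}
The law of $e$ has full support, and it is not uniform because $\E e_1e_2=\beta^2$. Take the table $z$ from Theorem~\ref{thm:main}(c), and let $\sigma(v)$ be the sign of the mean of $z_v$. By Theorem~\ref{thm:binary}, that mean is $m\sigma(v)+o(1)$ for all but an $o(1)$ fraction of inputs. Also, among the inputs with either feature, $\sigma$ is correct on a fraction $(1+m)/2+o(1)$. Since $B$ is uniformly continuous, it suffices to evaluate it on beliefs with means exactly $m\sigma_i$.

Under the pretraining law, given $s$ and the beliefs, the signs $y_i\sigma_i$ are independent with mean $s\beta m$. The posterior log-odds of $s=1$ after $M$ examples is therefore $\Lambda+2\artanh(\beta m)\sum_{i\le M}y_i\sigma_i$. This gives~\eqref{eq:closed}.

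In the absence of ties, \eqref{eq:closed} is bounded away from zero over all label sequences. So, outside an $o(1)$ fraction of input sequences, $f$ answers $\sigma_{M+1}$ if $\sum_iy_i\sigma_i>-T$, and $-\sigma_{M+1}$ otherwise. Under the evaluation law this sum converges in distribution to $S_q$, and it is independent of the query. The two answers are correct with limiting probabilities $(1+m)/2$ and $(1-m)/2$. This proves~\eqref{eq:acc}.

(a) Put $c=2\artanh(\beta m)$. For a sign $X$, the value $\E e^{-cX}$ decreases in $\E X$ and equals $1$ when $\E X=\beta m$. Hence $\E e^{-cS_0}\le1$. Markov's inequality gives $\Pr[S_0<-T]\le e^{-cT}=e^{-\Lambda}$.

(b) The first condition says that $T>M$, so no labels can bring the sum below $-T$. The second says that $0\le T<M$. Then $\Pr[S_q<-T]$ is a nontrivial binomial tail, which is strictly increasing in $q$.

(c) We have $A_0-A_q=m\big(\Pr[S_q<-T]-\Pr[S_0<-T]\big)$, and the bracket is nonnegative. As $R$ grows, $m$ does not decrease and $T$ does not increase. For fixed $T$ and $q\ge1/2$, the bracket is nondecreasing in $m$, by stochastic monotonicity of the binomial law. For fixed $m$, lowering $T$ adds terms $\Pr[S_q=-j]-\Pr[S_0=-j]$ with $j>0$. A sum of $M$ independent signs of mean $\mu$ equals $-j$ with probability proportional to $(1-\mu^2)^{(M-j)/2}(1-\mu)^j$, with a constant that does not depend on $\mu$. Over $|\mu|\le m$, both factors are smallest at $\mu=m$. So the added terms are nonnegative.

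(d) Hoeffding's inequality gives $\Pr[S_q\ge-T]=\Pr[S_q-\E S_q\ge\Delta]\le e^{-\Delta^2/(2M)}$.
\end{proof}

\subsection{Auxiliary Lemma}

The following is the lemma of \citet{wyner}. We include a proof because we need its strict form.

\begin{lemma}[Mrs.\ Gerber's lemma]\label{lem:gerber}
For $0<u<1$, the function $\varphi_u(r)=J(u\,m(r))$ is continuous, strictly increasing and strictly concave on $[0,1]$. Its derivative decreases continuously from $u^2$ to $0$.
\end{lemma}

\begin{proof}
Since $J'(t)=\artanh(t)/\ln2$, we have $\varphi_u'(r)=u\artanh(ut)/\artanh(t)$ with $t=m(r)$. By the power series of $\artanh$, the ratio $\artanh(ut)/\artanh(t)$ equals $\E u^X$, where $X$ takes each odd positive value $j$ with probability proportional to $t^j/j$. Its derivative in $\ln t$ is $\operatorname{Cov}(u^X,X)$, which is negative. The ratio tends to $u$ as $t\to0$, and to $0$ as $t\to1$.
\end{proof}

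\section{Deferred Proofs for Emergence}\label{app:emerge}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
Only the point mass at $\pi$ has $I(\nu)=0$. Therefore
\[
G(R)=\max_{I(\nu)\le R}\ \frac1n\sum_iI(y_i;z_{\le i}\mid y_{<i}).
\]

\emph{Lower bound.} Reveal the feature with probability $t=R/H(\pi)$, and otherwise keep the belief $\pi$. This profile has $I(\nu)=R$. Take $i$ and $S$ attaining the order. All features in $S$ are revealed with probability $t^k$, independently of the prompt. Hence $G(R)\ge t^kI(y_i;a_S\mid y_{<i})/n$.

\emph{Upper bound.} Fix $i$. Let $w$ be the right side of~\eqref{eq:bayes}, and let $\bar w\ge\kappa$ be its sum over $y_i$. For each $y_{\le i}$, the function
\[
\Psi(z_1,\dots,z_i)=w-K(y_i\mid y_{<i})\,\bar w
\]
is multilinear. Setting $z_j=\pi$ sums out $a_j$. By the definition of the order, $\Psi$ therefore vanishes whenever fewer than $k$ of the beliefs differ from $\pi$. Expand $\Psi$ in the differences $z_j-\pi$. By inclusion--exclusion, every term involving fewer than $k$ of these differences vanishes. The differences are bounded, so
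\[
|\Psi|\le C_1\sum_{S\subseteq[i],\,|S|=k}\ \prod_{j\in S}\|z_j-\pi\|_1 .
\]
Bounding the divergence of $B_i$ from $K(\cdot\mid y_{<i})$ by the $\chi^2$-divergence gives
\[
I(y_i;z_{\le i}\mid y_{<i})\le\frac1{\ln2}\,\E_{\nu^{\otimes i}}\sum_{y_{\le i}}\frac{\Psi^2}{\bar w\,K(y_i\mid y_{<i})}\le C_2\big(\E_\nu\|z-\pi\|_1^2\big)^k .
\]
By Pinsker's inequality, this is at most $C_2(2R\ln2)^k$. The constants do not depend on $\nu$.

\emph{Balanced classification.} For any $l$, the labels $y_j$ with $j\ne l$ are independent uniform signs, and they are independent of $(g,a_l,y_l)$. So, given $y_{<i}$, the label $y_i$ can depend on a single feature $a_l$ only if $l=i$. It does so exactly when $\bar g\ne0$. On the other hand, $y_2$ is uniform given $y_1$, while $\E[y_1y_2\mid a_1=a_2=a]=\E g(a)^2>0$ for some $a$. So the order is at most $2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}

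\begin{proof}
Let $z^j$ be the $j$-th marginal of a belief $z$, and let $\nu^j$ be its law under $\nu$. Since $\pi$ is a product, $\sum_j\KL(z^j\|\pi_j)\le\KL(z\|\pi)$. So $\sum_jI(\nu^j)\le I(\nu)$. Any profiles $\nu^j$ can be combined with equality, by drawing the $z^j$ independently and taking their product.

On prompts from skill $j$, summing out the other features gives $w_K=p_j\,w_{K_j}(z^j_1,\dots,z^j_n;y)$. So on these prompts $B$ is the rule of skill $j$ applied to the marginals, and its loss is $\cL_j(\nu^j)$. Thus $\cL(\nu)=\sum_jp_j\cL_j(\nu^j)$, which proves the formula for $L(R)$. It also shows that, for an optimal profile, $r_j=I(\nu^j)$ is a minimizer and $\cL_j(\nu^j)=L_j(r_j)$.

Let $f$ be optimal, with table $z$ and profile $\nu$ from Theorem~\ref{thm:main}(c). The function $u\mapsto-\log\max(u,\kappa)$ is Lipschitz, is at most $-\log u$, and agrees with it on the values of $B^z$. So the loss of $f$ on skill $j$ is at least $\cL_j(\nu^j)-o(1)$. The weighted sum of these losses is at most $\cL(\nu)+o(1)$, so each of them equals $\cL_j(\nu^j)+o(1)$. Finally, $\nu$ is within $o(1)$ of an optimal profile, and each $\cL_j$ is uniformly continuous.
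\end{proof}

\subsection{Proof of Theorem~\ref{thm:jump}}

\begin{proof}
Continuity of $L$ is in Lemma~\ref{lem:compact}. By Lemma~\ref{lem:mix}, the gain on the target is $G(r)+o(1)$, where $r$ minimizes
\[
\psi_R(r)=(1-p)\big[L_0(R-r)-L_0(R)\big]-p\,G(r)\qquad\text{over }0\le r\le R.
\]
Note that $\psi_R(0)=0$. The function $L_0$ is strictly decreasing on $[0,H_0]$ and constant afterwards, so it is convex on $[0,\infty)$. By~\eqref{eq:background} and continuity, $\psi_{\bar R}$ takes a negative value for some $\bar R<H_0$. Let $R_c$ be the infimum of those $R\le\bar R$ for which $\psi_R$ has a positive minimizer. For $R<R_c$, the only minimizer is $0$.

\emph{Positive minimizers are bounded away from zero.} Put
\[
\alpha=(1-p)\frac{L_0(\bar R)-L_0(H_0)}{H_0-\bar R}>0 .
\]
For $R\le\bar R$, convexity gives $\psi_R(r)\ge\alpha r-pG(r)$. Theorem~\ref{thm:order} and the boundedness of $G$ give $G(r)\le Cr^2$ for all $r\ge0$. A positive minimizer has $\psi_R(r)\le0$, and hence $r\ge r_*:=\alpha/(pC)$. In particular $R_c\ge r_*>0$.

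\emph{Minimizers are monotone.} Let $R>R_c$. Choose $R'<R$ with $R'\le\bar R$ such that $\psi_{R'}$ has a positive minimizer $r'$. Let $0\le r<r'$. The increment of $L_0$ over $[R-r',R-r]$ is strictly larger than its increment over $[R'-r',R'-r]$, because the latter interval lies further left and inside the region of strict convexity. Therefore
\[
\psi_R(r)-\psi_R(r')>\psi_{R'}(r)-\psi_{R'}(r')\ge0 .
\]
So every minimizer of $\psi_R$ is at least $r'\ge r_*$. We may take $\gamma=G(r_*)$, which is positive by Theorem~\ref{thm:order}.

\emph{Recall backgrounds.} Let the background be a mixture of $d$ recall skills, so that $H_0=d$. By Lemma~\ref{lem:gerber}, the objective in Lemma~\ref{lem:mix} is strictly convex on $[0,1]^d$ and strictly decreasing in each coordinate. Distinct budgets in $[0,d]$ thus have distinct minimizers, and averaging them shows that $L_0$ is strictly convex. Dropping the skill of least weight shows that $L_0(d-1)-L_0(d)\le1/d$. So~\eqref{eq:background} holds with $r=1$ when $d>1/(pG(1))$.
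\end{proof}

\subsection{Proof of Proposition~\ref{prop:full}}

\begin{proof}
The target is balanced classification with the tasks $g(a)=\pm\beta a$, so it has order $2$. By Theorem~\ref{thm:binary}, its gain is
\[
G_\beta(r)=1-\tfrac1nH(s\eta_1\xi_1,\dots,s\eta_n\xi_n),\qquad \E\xi_i=m(r).
\]
Define $G_1$ by the same formula with $\beta=1$. Multiplying by independent signs cannot lower entropy, so $G_\beta\le G_1$. Also $G_\beta\to G_1$ uniformly as $\beta\to1$.

For $r\in[0,1]$ we have $G_1(r)=r-\frac1nI(s;s\xi_1,\dots,s\xi_n)$, so $G_1(1)=1-1/n$. For $0<r<1$, a second noisy observation of $s$ adds information, so this mutual information exceeds $I(s;s\xi_1)=r$. Thus
\[
\rho(r):=\frac{G_1(r)}{r\,G_1(1)}<1\quad\text{for }0<r<1,\qquad\rho(1)=1 .
\]
The $\chi^2$-divergence of $(s\xi_i)_i$ from the uniform law is $\sum_Sm(r)^{2|S|}$, summed over nonempty sets $S$ of even size. This is $O(r^2)$, so $\rho(r)\to0$ as $r\to0$. Since $\rho$ is continuous, $\rho(r)$ can be close to $1$ only if $r$ is close to $1$.

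Let the background consist of $d$ equally weighted recall skills with $\beta_j=1/2$, and put $\varphi=\varphi_{1/2}$. Then $L_0(R)=1-\varphi(R/d)$ for $R\le d$. Choose $p$ so that $p\,G_1(1)=(1-p)\varphi'(1/2)/d$. Fix a small $\zeta>0$ and let $\bar R=(1/2+\zeta)d$. By concavity,
\[
\frac d{1-p}\,\psi_{\bar R}(1)\le\varphi'\Big(\frac12+\zeta-\frac1d\Big)-\varphi'\Big(\frac12\Big)\frac{G_\beta(1)}{G_1(1)} .
\]
This is negative when $d$ is large and $\beta$ is close to $1$. Then $\psi_{H_0}(1)\le\psi_{\bar R}(1)<0$, so~\eqref{eq:background} holds, and we may use this $\bar R$ in the proof of Theorem~\ref{thm:jump}.

Let $r$ be a positive minimizer of $\psi_R$ with $R\le\bar R$. Then $r\le1$, because $G_\beta$ is constant beyond $1$. Concavity and $G_\beta\le G_1$ give
\[
0\ge\frac d{1-p}\,\psi_R(r)\ge r\big[\varphi'(1/2+\zeta)-\varphi'(1/2)\rho(r)\big].
\]
Hence $\rho(r)\ge\varphi'(1/2+\zeta)/\varphi'(1/2)$. For $\zeta$ small enough, this forces $G_1(r)\ge1-1/n-\delta/2$. For $\beta$ close enough to $1$, it follows that $G_\beta(r)\ge1-1/n-\delta$. By the monotonicity step in the proof of Theorem~\ref{thm:jump}, every minimizer at every $R>R_c$ is at least one such $r$. So we may take $\gamma\ge1-1/n-\delta$.
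\end{proof}

\end{document}
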